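# Approximating the Maximum Time-Before-Exit of Lyapunov Stable Linear Systems: Polylogarithmic in the Horizon, Exponential Only in the Number of Frequencies

Claude

*Autonomous unpublished manuscript*

***Abstract*— In drift counteraction optimal control (DCOC), inputs are chosen to keep the state in an operating region for as long as possible. Existing formulations spend one optimization stage per time step, although under weak drift the number of steps can be exponential in the size of the problem data. In this paper, we remove this dependence for Lyapunov stable linear systems with polytopic constraints, at the price of a tolerance $\varepsilon$ on the state constraints. We construct inputs that meet the input constraints exactly and keep the state within $\varepsilon$ of the region for at least the optimal time-before-exit. For a fixed number $r$ of oscillation frequencies, the computation time is polynomial in the data size, the logarithm of the horizon, $1/\varepsilon$, and a bound on the variation of the free response. The exponent is linear in $r$, which is optimal under the Exponential Time Hypothesis. Unless P = NP, no polynomial-time method gives the same guarantee for systems containing arbitrarily many double integrators. With feedback and a tolerance on the inputs, the construction extends to all stabilizable linear systems.**

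## I. Introduction

A vehicle with limited thrust or stored energy can resist a persistent disturbance only for a while. Drift counteraction optimal control (DCOC) asks for the inputs that postpone the first violation of the state constraints as far as possible [1]. The number of steps achieved is called the *time-before-exit*. In applications such as satellite life extension [2], the dynamics evolve over minutes while the time-before-exit is measured in years.

Dynamic programming applies to general DCOC problems, but its cost grows exponentially with the system order. Zidek, Bemporad, and Kolmanovsky [3] gave a mixed-integer formulation and a linear programming (LP) relaxation. Tang, Li, Kolmanovsky, and Zidek [4], [5] adapted the exponential weights of [6] to obtain a continuous formulation that is exact under regularity assumptions. All of these formulations have a stage for every time step. So does the exact method, available for linear systems, of bisecting over feasibility LPs. Their size is exponential in the number of digits of the horizon.

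Long horizons are commonly handled by move blocking [7] or by coarsening the time grid. Shin and Zavala [8] support an exponentially coarsened grid by a sensitivity bound, whose constants, as they point out, may deteriorate with the horizon. Coarsening also discards the fast oscillations that an optimal input may have to sustain throughout a mission. For network flows over time, Fleischer and Skutella [9] obtained approximation schemes by averaging a flow over time windows. In contrast, exact planning in Markov decision processes with a binary horizon is EXPTIME-complete [10]. We know of no earlier method for linear DCOC that combines a worst-case guarantee with a cost polynomial in both the system order and the logarithm of the horizon.

In this paper, we give such a method for Lyapunov stable linear systems with a fixed number $r$ of frequencies and a polynomial bound on the variation of the free response. It meets the input constraints exactly and the state constraints up to a tolerance, at every step. No controllability, strict feasibility, or nonresonance condition on the frequencies is needed. We also prove, under standard complexity assumptions, that the dependence on $r$ is optimal and that Lyapunov stability cannot simply be dropped.

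The idea is to average an admissible trajectory over those time shifts that are almost periods of all the frequencies. By convexity the average is admissible, and it is described by few parameters. Averages at different time scales are then blended, and the blending errors nearly cancel at the frequencies to which the system is sensitive. Time averaging is the idea of [9], and our kernel is of the Bochner–Fejér type used for almost periodic functions [11]. Harmonic parametrizations appear in predictive control in [12]. The lower bounds combine simultaneous rotations, in the spirit of [13], with an encoding of cliques by points on circles, as in [14].

Section II states the problem and the assumption on the dynamics. Section III presents the reduced program and proves its guarantees. Section IV proves the lower bounds, Section V gives two examples, and Section VI concludes.

## II. Drift Counteraction Optimal Control

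We study the system

$$x_{k+1}=Ax_k+Bu_k+d, \tag{1}$$

where $d$ is a constant drift. The operating region $X\subset\mathbb R^{n_x}$ and the input set $U\subset\mathbb R^{n_u}$ are nonempty, compact, and convex, and $x_0\in X$. We write $\|\cdot\|$ for the maximum norm of a real or complex vector and for the induced matrix norm. The state is scaled so that $\|x\|\le1$ on $X$. The set of points within distance $\varepsilon$ of $X$ is denoted by $X_\varepsilon$. Intervals of time contain integers only.

Given a horizon $\bar N\ge3$, the maximum time-before-exit is

$$\kappa^*(X)=\max\{N\le\bar N:\ \text{some } u_0,\dots,u_{N-1}\in U \text{ give } x_0,\dots,x_N\in X\}. \tag{2}$$

The bound $\bar N$ loses nothing if (1) has no equilibrium in $X\times U$. In that case the minimum $\gamma_0$ of $\|(A-I)x+Bu+d\|$ on $X\times U$ is positive. Averaging (1) over $N$ admissible steps gives $\gamma_0\le\|x_N-x_0\|/N\le 2/N$. For rational polytopic data, $\gamma_0$ is the value of an LP, so an $\bar N\ge2/\gamma_0$ with polynomially many digits suffices.

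We describe the dynamics as follows.

*Assumption 1:* There are a vector $\omega\in\mathbb R^r$ with $r\ge0$, a finite set $\mathcal M\subset\mathbb Z^r$, complex matrices $C_m(k)$, and a number $\Lambda$ such that, for $0\le k\le\bar N$,

$$A^k=\sum_{m\in\mathcal M}e^{\mathrm ik\,m\cdot\omega}C_m(k),\qquad 
\sum_{m\in\mathcal M}(1+\|m\|_1)\Big(\|C_m(0)\|+\sum_{j<\bar N}\|C_m(j+1)-C_m(j)\|\Big)\le\Lambda. \tag{3}$$

Thus the free response consists of harmonics of $r$ frequencies, with envelopes of bounded variation. It follows that $\|A^k\|\le\Lambda$ for $k\le \bar N$, and in particular $\Lambda\ge1$.

*Proposition 1:* (a) If $A$ is Lyapunov stable, Assumption 1 holds with $\Lambda$ independent of $\bar N$. The entries of $\omega$ can be taken to be the arguments in $(0,\pi]$ of the eigenvalues on the unit circle.

(b) Suppose that $A=\sum_j\lambda_j\Pi_j$ is diagonalizable, with spectral projections $\Pi_j$ and $|\lambda_j|\le1$. Suppose that for each $j$ some $m_j\in\mathbb Z^r$ satisfies $|e^{-\mathrm i m_j\cdot\omega}\lambda_j-1|\le c\,(1-|\lambda_j|)$. Then one can take $\Lambda=(1+c)\sum_j(1+\|m_j\|_1)\|\Pi_j\|$.

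*Proof:* In (a), the eigenvalues on the unit circle are semisimple and give constant envelopes. The rest of $A^k$ decays exponentially and is placed in $C_0(k)$. In (b), put $\zeta_j=e^{-\mathrm im_j\cdot\omega}\lambda_j$ and $C_m(k)=\sum_{j:m_j=m}\zeta_j^k\Pi_j$, and note that $\sum_k|\zeta_j^{k+1}-\zeta_j^k|\le c$. ■

The bound in (b) does not grow as the modes become slower. For example, eigenvalues in $[0,1]$ are covered by $m_j=0$ and $c=1$, however close to $1$ they lie.

## III. A Reduced Program for Long-Horizon DCOC

### A. Formulation

Fix $3\le N\le\bar N$ and $0<\varepsilon\le1$. Let $0=t_0<\dots<t_L=N$ be the *nodes*

$$\{0,N\}\cup\{2^j,\ N-2^j:\ j\ge0,\ 2^j\le N/3\}.$$

Then $3\le L\le2\log_2N$. Put $h_i=t_{i+1}-t_i$ and $s_i=\max\{1,\min(t_i,N-t_i)\}$. Each gap adjacent to $t_i$ has length between $s_i/2$ and $4s_i$.

Choose $\delta$, $\tau$, and a positive integer $D$ such that

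$$\delta=\frac{\varepsilon}{50\Lambda L},\qquad \tau=\frac{\delta}{\Lambda N},\qquad 14Ng\,e^{-D\delta^2/16}\le\tau,\qquad\text{where } g=(2D+1)^{r+1}. \tag{4}$$

Taking logarithms shows that $D=\lceil c_0(r+1)\delta^{-2}\ln((r+1)\Lambda N/\varepsilon)\rceil$ works for a large enough absolute constant $c_0$. We use such a $D$.

Let $\mathcal G=\frac{2\pi}{2D+1}\{0,\dots,2D\}^{r+1}$ be the uniform grid of $g$ points on the torus of dimension $r+1$. Define

$$\psi(\theta)=c_D\prod_{l=0}^r\cos^{2D}(\theta_l/2),\qquad K(\theta)=\sum_{b\in\mathcal G}\psi(\theta-b)\psi(b), \tag{5}$$

where $c_D$ is chosen so that $\sum_{b\in\mathcal G}\psi(b)=1$.

With the conventions $t_{-1}=0$ and $t_{L+1}=N$, attach to node $i$ the intervals

$$I_i=[t_{i-1},t_{i+1}],\qquad J_i=[a_i,a_i']=[t_i-5s_i,\,t_i+5s_i]\cap[0,N],$$

and the constants

$$\nu_i=\Big(\frac{\pi}{10s_i},\,\omega\Big),\qquad \sigma_i=\sum_{|q|\le10s_i}K(q\nu_i),\qquad \mu^i_b=\sum_{j\in J_i}\psi(b-j\nu_i).$$

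The decision variables of node $i$ are one state–input pair $(y^i_b,v^i_b)$ for each $b\in\mathcal G$, and two vectors $p^i_-,p^i_+\in\mathbb R^{n_x}$. They determine the trigonometric polynomials

$$\big(Y^i(\theta),V^i(\theta),w^i(\theta)\big)=\frac1{\sigma_i}\sum_{b\in\mathcal G}\mu^i_b\,\psi(\theta-b)\,\big(y^i_b,v^i_b,1\big), \tag{6}$$

$$E^i(\theta)=Y^i(\theta+\nu_i)-AY^i(\theta)-BV^i(\theta)-w^i(\theta)d-\frac{K(\theta-(a_i-1)\nu_i)\,p^i_- -K(\theta-a_i'\nu_i)\,p^i_+}{\sigma_i}.$$

We abbreviate $Y^i(k\nu_i)$ to $Y^i_k$, and similarly for $V^i$ and $w^i$. The reduced program is the feasibility problem

$$y^i_b\in X,\qquad v^i_b\in U,\qquad\|p^i_\pm\|\le3\Lambda, \tag{7a}$$

$$\|E^i(\theta)\|\le\tau/g\qquad(\theta\in\mathcal G), \tag{7b}$$

$$\|\operatorname{Re}S^i_m(t)\|,\ \|\operatorname{Im}S^i_m(t)\|\le30(1+\|m\|_1)\,\delta h_i, \tag{7c}$$

$$\|Y^0_0-x_0\|\le\delta, \tag{7d}$$

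where

$$S^i_m(t)=\sum_{k=t_i+1}^te^{-\mathrm ik\,m\cdot\omega}\,(Y^{i+1}_k-Y^i_k).$$

Constraints (7a) and (7b) are imposed at every node. Constraint (7c) is imposed for $i<L$, for $m\in\mathcal M$, and at the *checkpoints* $t=t_i+j\lceil\delta h_i\rceil\le t_{i+1}$, $j\ge1$. Each gap has at most $1/\delta$ checkpoints. If $X$ and $U$ are polytopes, (7) is an LP.

A feasible point is turned into a plan as follows. Put $(\xi^i_k,\eta^i_k)=(Y^i_k,V^i_k)/w^i_k$. For $t_i\le k\le t_{i+1}$, let

$$(\tilde x_k,\tilde u_k)=(1-\alpha_k)(\xi^i_k,\eta^i_k)+\alpha_k(\xi^{i+1}_k,\eta^{i+1}_k),\qquad\alpha_k=\frac{k-t_i}{h_i}. \tag{8}$$

The two definitions at a node agree.

### B. Relation to the DCOC Problem

*Theorem 1:* Let Assumption 1 hold, and let $3\le N\le\bar N$ and $0<\varepsilon\le1$.

(a) If $N\le\kappa^*(X)$, then (7) is feasible.

(b) For every feasible point of (7), the inputs $\tilde u_0,\dots,\tilde u_{N-1}$ belong to $U$, and the trajectory of (1) that they generate from $x_0$ satisfies $x_k\in X_\varepsilon$ for all $k\le N$.

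The program has $(L+1)g=\big((r+1)\Lambda\log N/\varepsilon\big)^{O(r+1)}$ state–input pairs.

The proof uses three lemmas. Let $|\theta|_{\mathbb T}$ denote the largest distance from a coordinate of $\theta$ to $2\pi\mathbb Z$.

*Lemma 1:* For all $\theta$ and $\theta'$,

$$\sum_{b\in\mathcal G}\psi(\theta-b)=1,\qquad\sum_{b\in\mathcal G}\psi(\theta-b)\psi(b-\theta')=K(\theta-\theta'). \tag{9}$$

Moreover, $K\ge0$, $K(0)\ge1/g$, and $K(\theta)\le2e^{-D\delta^2/16}$ whenever $|\theta|_{\mathbb T}>\delta$.

*Proof:* As functions of $b$, both summands in (9) are trigonometric polynomials of degree at most $2D$ in each variable. Their means over $\mathcal G$ therefore equal their means over the torus, which are invariant under translation. This gives (9).

The Cauchy–Schwarz inequality gives $K(0)=\sum_b\psi(b)^2\ge1/g$. If $|\theta|_{\mathbb T}>\delta$, then for each $b$ one of $|b|_{\mathbb T}$ and $|\theta-b|_{\mathbb T}$ exceeds $\delta/2$. Since $c_D=\psi(0)\le1$, the corresponding factor in (5) is at most $\cos^{2D}(\delta/4)\le e^{-D\delta^2/16}$. In each of the two cases, the other factors sum to at most $1$. ■

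For node $i$, define the probability distribution $\varphi_i(q)=K(q\nu_i)/\sigma_i$ on $[-10s_i,10s_i]$. Define also the set of almost periods

$$\mathcal Q_i=\{q\in[-10s_i,10s_i]:\ |q\nu_i|_{\mathbb T}\le\delta\}.$$

*Lemma 2:* At every node, the following hold.

(a) The complement of $\mathcal Q_i$ has $\varphi_i$-probability at most $\tau$.

(b) If $q\in\mathcal Q_i$, then $|q|\le10\delta s_i/\pi$, $|e^{\mathrm iq\,m\cdot\omega}-1|\le\|m\|_1\delta$ for all $m\in\mathbb Z^r$, and $I_i-q\subset J_i$.

(c) If $k\in I_i$, then $1-\tau\le w^i_k\le1$.

*Proof:* There are at most $20s_i+1\le7N$ shifts, and $\sigma_i\ge K(0)\ge1/g$. Hence (a) follows from Lemma 1 and (4).

The first coordinate of $q\nu_i$ lies in $[-\pi,\pi]$, which gives the bound on $|q|$. The other coordinates give the second bound in (b). Since $\delta\le1/150$, we have $|q|<s_i/2$. If $s_i=1$, then $q=0$. Otherwise $I_i\subset[s_i/2,N-s_i/2]$. In both cases $I_i\subset[t_i-4s_i,t_i+4s_i]$, and so $I_i-q\subset J_i$.

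Finally, (9) gives $w^i_k=\sum_{j\in J_i}\varphi_i(k-j)$ for $k\in I_i$. By (b), this sum includes every shift in $\mathcal Q_i$, so (c) follows from (a). ■

*Lemma 3:* Suppose that vectors $\rho_0,\dots,\rho_{N-1}$ satisfy

$$\Big\|\sum_{j<t}e^{-\mathrm ij\,m\cdot\omega}\rho_j\Big\|\le(1+\|m\|_1)\beta\qquad(m\in\mathcal M,\ t\le N).$$

Then, under Assumption 1, $\|\sum_{j<k}A^{k-1-j}\rho_j\|\le\Lambda\beta$ for all $k\le N$.

*Proof:* Denote the sum in the hypothesis by $T_m(t)$. Substituting (3) and summing by parts, we obtain

$$\sum_{j<k}A^{k-1-j}\rho_j=\sum_{m\in\mathcal M}e^{\mathrm i(k-1)m\cdot\omega}\Big[C_m(0)T_m(k)+\sum_{l=0}^{k-2}\big(C_m(l+1)-C_m(l)\big)T_m(k-1-l)\Big].$$

The bound in (3) finishes the proof. ■

*Proof of Theorem 1(a):* Take a trajectory with $u_0,\dots,u_{N-1}\in U$ and $x_0,\dots,x_N\in X$. Extend it by $u_N=u_{N-1}$. Then $x_{N+1}=Ax_N+x_N-Ax_{N-1}$ has norm at most $3\Lambda$. Set

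$$(y^i_b,v^i_b)=\frac1{\mu^i_b}\sum_{j\in J_i}\psi(b-j\nu_i)\,(x_j,u_j),\qquad p^i_-=x_{a_i},\qquad p^i_+=x_{a_i'+1}.$$

If $\mu^i_b=0$, take any point of $X\times U$. Constraint (7a) holds by convexity. By (9),

$$\big(Y^i,V^i,w^i\big)(\theta)=\frac1{\sigma_i}\sum_{j\in J_i}K(\theta-j\nu_i)\,(x_j,u_j,1).$$

By (1), the first four terms of $E^i(\theta)$ therefore add up to

$$\frac1{\sigma_i}\sum_{j=a_i}^{a_i'}\big[K(\theta-(j-1)\nu_i)\,x_j-K(\theta-j\nu_i)\,x_{j+1}\big].$$

This sum telescopes to the boundary term in $E^i$. Hence $E^i\equiv0$, and (7b) holds.

For $k\in I_i$ we have $Y^i_k=\sum_{j\in J_i}\varphi_i(k-j)x_j$. Lemma 2 gives

$$\Big\|Y^i_k-x_k-\sum_{q\in\mathcal Q_i}\varphi_i(q)\,(x_{k-q}-x_k)\Big\|\le2\tau. \tag{10}$$

Since $\mathcal Q_0=\{0\}$, this yields $\|Y^0_0-x_0\|\le2\tau\le2\delta/3$, and (7d) holds.

Next let $W$ be an interval of at most $h$ times in a gap of length $h$ adjacent to $t_i$. Fix $m\in\mathcal M$ and put $f_k=e^{-\mathrm ik\,m\cdot\omega}x_k$. For $q\in\mathcal Q_i$,

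$$\sum_{k\in W}e^{-\mathrm ik\,m\cdot\omega}(x_{k-q}-x_k)=\big(e^{-\mathrm iq\,m\cdot\omega}-1\big)\sum_{j\in W-q}f_j+\Big(\sum_{j\in W-q}f_j-\sum_{j\in W}f_j\Big).$$

By Lemma 2(b) and $s_i\le2h$, the norm of this expression is at most $\|m\|_1\delta h+2|q|\le(\|m\|_1+13)\delta h$. Together with (10) and $2\tau\le\delta$, this gives

$$\Big\|\sum_{k\in W}e^{-\mathrm ik\,m\cdot\omega}(Y^i_k-x_k)\Big\|\le14(1+\|m\|_1)\,\delta h.$$

Applying this bound to the nodes at both ends of a gap, we get $\|S^i_m(t)\|\le28(1+\|m\|_1)\delta h_i$. Hence (7c) holds. ■

For later use, note that the point just constructed satisfies every inequality in (7b)–(7d) with slack at least $\tau/g$.

*Proof of Theorem 1(b):* Take any feasible point. For $k\in I_i$, Lemma 2(c) and (6) show that $(\xi^i_k,\eta^i_k)$ is a convex combination of the pairs $(y^i_b,v^i_b)$. Hence $\tilde x_k\in X$, $\tilde u_k\in U$, and $\|\xi^i_k-Y^i_k\|\le\tau$. It remains to bound $e_k=x_k-\tilde x_k$.

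*Step 1: each node nearly follows the dynamics.* The polynomial $E^i$ has degree at most $D$ in each variable. It is recovered from its $g$ grid values by interpolation with the normalized Dirichlet kernel, which has modulus at most $1$. Thus (7b) gives $\|E^i(\theta)\|\le\tau$ for every $\theta$.

Let $k,k+1\in I_i$. The shifts $k+1-a_i>0$ and $k-a_i'<0$ lie in $[-10s_i,10s_i]$. Neither belongs to $\mathcal Q_i$, since otherwise Lemma 2(b) would place $a_i-1$ or $a_i'+1$ in $J_i$. Evaluating $E^i$ at $k\nu_i$ and using Lemma 2(a), we find

$$\|Y^i_{k+1}-AY^i_k-BV^i_k-w^i_kd\|\le\tau+3\Lambda\tau.$$

Put $\rho^i_k=\xi^i_{k+1}-A\xi^i_k-B\eta^i_k-d$. Then $w^i_k\rho^i_k$ equals the vector just bounded plus $(w^i_k-w^i_{k+1})\xi^i_{k+1}$. Therefore

$$\|\rho^i_k\|\le\frac{2\tau+3\Lambda\tau}{1-\tau}\le6\Lambda\tau=\frac{6\delta}N. \tag{11}$$

*Step 2: the blending errors nearly cancel.* For $t_i\le k<t_{i+1}$, (8) gives

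$$\rho_k:=\tilde x_{k+1}-A\tilde x_k-B\tilde u_k-d=(1-\alpha_k)\rho^i_k+\alpha_k\rho^{i+1}_k+\frac{\xi^{i+1}_{k+1}-\xi^i_{k+1}}{h_i}. \tag{12}$$

Fix $m\in\mathcal M$ and $t\in[t_i,t_{i+1}]$, and consider

$$\sum_{k=t_i+1}^te^{-\mathrm ik\,m\cdot\omega}(\xi^{i+1}_k-\xi^i_k).$$

Fewer than $\delta h_i$ terms follow the last checkpoint not exceeding $t$, or follow $t_i$ if there is no such checkpoint. Each of these terms has norm at most $2$. In the other terms, replacing $\xi$ by $Y$ costs at most $2\tau h_i\le\delta h_i$ in total, and (7c) then applies. Since $30\sqrt2<43$, the sum has norm at most $46(1+\|m\|_1)\delta h_i$.

Adding over at most $L$ gaps, and using (11) and (12), we obtain

$$\Big\|\sum_{j<t}e^{-\mathrm ij\,m\cdot\omega}\rho_j\Big\|\le46L(1+\|m\|_1)\delta+6\delta\le48L(1+\|m\|_1)\delta\qquad(t\le N).$$

*Step 3: the state error.* We have $e_{k+1}=Ae_k-\rho_k$, and $\|e_0\|\le\delta+\tau\le2\delta$ by (7d). Lemma 3 and $L\ge3$ give

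$$\|e_k\|\le(2+48L)\Lambda\delta\le\varepsilon-4\Lambda\delta. \tag{13}$$

Since $\tilde x_k\in X$, we conclude that $x_k\in X_\varepsilon$. The size bound follows from the choice of $D$. ■

Systems that are not Lyapunov stable can be treated by tracking the plan with feedback.

*Corollary 1:* Suppose that, for some gain $F$, Assumption 1 holds for $A+BF$ in place of $A$, with $\Lambda\ge\|A\|$. Then Theorem 1(a) still holds. For every feasible point of (7), the feedback $u_k=\tilde u_k+F(x_k-\tilde x_k)$ keeps $x_k\in X_\varepsilon$ for all $k\le N$. Moreover, $\tilde u_k\in U$ and

$$\|u_k-\tilde u_k\|\le\varepsilon\|F\|,\qquad\sum_{k<N}\|u_k-\tilde u_k\|\le(2L+1)\,\Gamma,\qquad\text{where }\Gamma=\sum_{j\ge0}\|F(A+BF)^j\|.$$

*Proof:* Outside Step 3, the proof of Theorem 1 uses Assumption 1 only through $\Lambda\ge\max\{1,\|A\|\}$. Step 3 now applies to $e_{k+1}=(A+BF)e_k-\rho_k$. By (11) and (12), $\|e_0\|+\sum_k\|\rho_k\|\le8\delta+2L\le2L+1$, which gives the last bound. ■

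If $(A,B)$ is stabilizable, any stabilizing gain satisfies the hypothesis with $r=0$ and $\Gamma<\infty$. The total input correction is then $O(\log N)$.

### C. Computation Time

Suppose now that $X$ and $U$ are polytopes given by inequalities and that all data are rational. The algorithm also receives $\omega$, $\mathcal M$, and $\Lambda$, with $\omega\in2\pi\mathbb Q^r$.

The last requirement is harmless. Rounding $\omega$ to accuracy $1/(\bar N(1+\max_m\|m\|_1))$ multiplies each envelope by a phase factor of total variation at most $1$. This at most doubles $\Lambda$. Let $S$ be the encoding length of all the data, with $\bar N$ written in binary.

*Theorem 2:* Under Assumption 1, for rational polytopic data and $0<\varepsilon\le1$, one can compute in time

$$S^{O(1)}\big((r+1)\Lambda\log\bar N/\varepsilon\big)^{O(r+1)} \tag{14}$$

an integer $N$ with

$$\kappa^*(X)\le N\le\kappa^*(X_\varepsilon), \tag{15}$$

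together with a description of inputs $u_0,\dots,u_{N-1}\in U$ that keep the state in $X_\varepsilon$ through time $N$. Any one input can be computed from this description within the same time bound.

*Proof:* The Fourier coefficients of $\psi$ and $K$ are explicit rational numbers. After these functions are expanded, every sum over time in (7) becomes a combination of at most $g$ geometric sums $\sum_{j=a}^{a'}e^{\mathrm ij\alpha}$ with $\alpha\in2\pi\mathbb Q$. By repeated doubling, such a sum is computed in time polynomial in $S$ and the number of digits required. Division by $\sigma_i\ge1/g$ loses only $O(\log g)$ digits.

We can therefore round the coefficients of (7b)–(7d) so that each left-hand side changes by at most $\tau/(2g)$ on the bounded set (7a). Reduce the right-hand sides by $\tau/(2g)$. Every solution of the resulting rational LP solves (7). By the slack noted after the proof of Theorem 1(a), this LP is feasible whenever $N\le\kappa^*(X)$. It is built and solved within time (14), since LP is solvable in polynomial time [15].

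Use this LP as a test for $N\ge3$, and the exact $N$-step LP for $N\le2$. The value $0$ passes. If $\bar N$ passes, return it. Otherwise, bisection finds an $N$ that passes while $N+1$ fails; this does not require the test to be monotone. The failure implies $\kappa^*(X)\le N$, and Theorem 1(b) gives the other inequality in (15).

Finally, $\tilde u_k$ is an explicit convex combination of the points $v^i_b$. Round its weights to nonnegative rationals with sum $1$, so accurately that the result $u_k\in U$ satisfies $\|B(u_k-\tilde u_k)\|\le\delta/N$. This changes each state by at most $\Lambda\delta$, which the margin in (13) absorbs. ■

For fixed $r$, the time (14) is polynomial in $S$, $\Lambda$, and $1/\varepsilon$. The logarithmic dependence on $\bar N$ also lets us remove the state tolerance at most constraint levels.

*Corollary 2:* Let $X^s=\{x:Hx\le h+s\mathbf 1\}$ for $0\le s\le1$, where $\|H\|\le1$, $x_0\in X^0$, and $X^1$ lies in the unit ball. Assume the hypotheses of Theorem 2. Given $\varepsilon,\gamma\in(0,1)$, put

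$$\varepsilon'=\frac{\varepsilon\gamma}{4\lceil\log_2(1+\bar N)\rceil}.$$

There is a finite union of intervals of total length at most $\gamma$ such that, for every rational $s\in[0,1]$ outside it, the following holds. The algorithm applied to $X^{s-\varepsilon'}$ with tolerance $\varepsilon'$ returns inputs in $U$ that keep the state in $X^s$ for at least $(1-\varepsilon)\kappa^*(X^s)$ steps.

*Proof:* The state stays in $X^s$ for at least $\kappa^*(X^{s-\varepsilon'})$ steps, because $\|H\|\le1$. The step function $f(s)=\ln(1+\kappa^*(X^s))$ is nondecreasing, so

$$\int_{\varepsilon'}^1\big(f(s)-f(s-\varepsilon')\big)\,ds\le\varepsilon'\ln(1+\bar N).$$

The integrand therefore exceeds $\varepsilon/2$ on a set of length at most $\gamma/2$. Exclude this set and $[0,\varepsilon')$. For every other $s$,

$$1+\kappa^*(X^{s-\varepsilon'})\ge(1-\varepsilon/2)\big(1+\kappa^*(X^s)\big).$$

This gives the claim if $\kappa^*(X^s)\ge1$, and the claim is trivial otherwise. ■

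## IV. Lower Bounds

We use the following result of [16]. Under the Exponential Time Hypothesis (ETH), no algorithm decides whether a graph with $n$ vertices has a clique of size $r$ in time $\phi(r)n^{o(r)}$, for any computable function $\phi$.

*Theorem 3:* Consider algorithms that compute an $N$ satisfying (15) from rational polytopic data.

(a) Under ETH, no such algorithm runs in time $\phi(r)(S/\varepsilon)^{o(r)}$ with $\phi$ computable, even on instances satisfying Assumption 1 with $\Lambda=O(r)$.

(b) Unless P = NP, no such algorithm runs in time polynomial in $S$ and $1/\varepsilon$ on instances in which $A$ is a direct sum of zero blocks and double integrators $\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$.

*Proof:* Take a graph with vertices $1,\dots,n$ and at least one edge, and let $2\le r\le n$. Identify $\mathbb R^2$ with $\mathbb C$, and let $\langle\cdot,\cdot\rangle$ be the real inner product. Put

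$$\varepsilon=\frac1{40r^2n^2},\qquad P=\frac{28}\varepsilon,\qquad\bar N=13P^{2r+1},\qquad c(t)=\frac{1-t^2+2t\,\mathrm i}{1+t^2}.$$

*The operating region.* The rational unit vectors $c_a=c(a/n)$, $a=0,\dots,n$, are at mutual distance at least $1/n$. For $z\in\mathbb C^r$, define

$$f(z)=\sum_{l<l'}f_{ll'}(z),\qquad f_{ll'}(z)=\max_{a,b\ \text{adjacent}}\big(\langle c_a,z_l\rangle+\langle c_b,z_{l'}\rangle\big).$$

The function $f$ is $r^2$-Lipschitz with respect to $\max_l|z_l|$. Put $f_0=r(r-1)-1/(8n^2)$.

If $a_1,\dots,a_r$ is a clique, then $f(c_{a_1},\dots,c_{a_r})=r(r-1)$. Conversely, suppose that all $|z_l|=1$ and $f(z)>f_0$. Since $\langle c_a,z_l\rangle=1-|c_a-z_l|^2/2$, every maximizing vertex satisfies $|c_a-z_l|<1/(2n)$. Each $l$ thus determines a unique vertex, and these vertices form a clique. The same estimate shows that $f(1,\dots,1)\le f_0$.

Use the states $z$ and $y_{ll'}$, $l<l'$, where the next value of each $y_{ll'}$ is an input in $[-1,1]$. Define $X$ by

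$$2y_{ll'}\ge f_{ll'}(z),\qquad 2\sum_{l<l'}y_{ll'}\le f_0,$$

with all real coordinates in $[-1,1]$. These are polynomially many linear inequalities. Start from $z=(1,\dots,1)$ and $y_{ll'}=f_{ll'}(z)/2$.

*The rotations.* Let $R_l=c(P^{-r-1-l})=e^{\mathrm i\omega_l}$, so that $P^{-r-1-l}\le\omega_l\le2P^{-r-1-l}$. We claim that, for any prescribed phases, some $k\le\bar N$ brings every $k\omega_l$ within $\varepsilon$ of its prescribed value modulo $2\pi$.

For $l=r,r-1,\dots,1$ in turn, choose an integer $k_l\in[0,2\pi/\omega_l]$ that brings $(k_r+\dots+k_l)\omega_l$ within $\omega_l$ of the $l$th phase. The later choices move this phase by at most $\sum_{j<l}2\pi\omega_l/\omega_j\le8\pi/P$. Thus $k=\sum_lk_l\le\bar N$ has errors at most $(8\pi+2)/P\le\varepsilon$, as claimed.

*The dynamics.* For (a), let $z_l^+=R_lz_l$. Assumption 1 then holds with $r$ frequencies and $\Lambda=O(r)$.

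For (b), add states $p_l\in\mathbb C$, initially zero, and inputs $v_l\in\mathbb C$. Constrain their real coordinates to $[-1,1]$, and let

$$p_l^+=p_l+z_l-v_l,\qquad z_l^+=z_l+(R_l-1)v_l.$$

The matrix $A$ has the stated form. The choice $v_l=z_l$ gives $p_l\equiv0$ and $z_l^+=R_lz_l$. For arbitrary inputs, the variable $\zeta_l=z_l+(R_l-1)p_l$ satisfies

$$\zeta_l^+=R_l\zeta_l-(R_l-1)^2p_l.$$

As long as the state remains in $X_\varepsilon$, we have $|p_l|\le2$. Hence, for $k\le\bar N$,

$$|z_l(k)-R_l^k|\le2\bar N|R_l-1|^2+2|R_l-1|\le104P^{-3}+4P^{-r-2}\le\varepsilon. \tag{16}$$

In (a), the left-hand side of (16) is zero.

*The two cases.* If there is no clique of size $r$, the pure rotation with $y_{ll'}=f_{ll'}(z)/2$ stays in $X$. Hence $\kappa^*(X)=\bar N$.

If there is a clique $a_1,\dots,a_r$, choose $k\le\bar N$ with $|R_l^k-c_{a_l}|\le\varepsilon$ for all $l$. Suppose that a trajectory stays in $X_\varepsilon$ through time $k$. By (16), some point of $X$ then has a $z$-component $z'$ with $|z_l'-c_{a_l}|\le4\varepsilon$ for all $l$. This gives

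$$f_0\ge f(z')\ge r(r-1)-4r^2\varepsilon>f_0,$$

a contradiction. Hence $\kappa^*(X_\varepsilon)<\bar N$.

An $N$ satisfying (15) therefore decides the clique problem. The instances are constructed in polynomial time, and both $S$ and $1/\varepsilon$ are polynomial in $n$. Part (a) follows from [16], and part (b) from the NP-completeness of the clique problem. ■

On the instances of part (a), the bound (14) has the form $\phi(r)(S/\varepsilon)^{O(r)}$. Its exponent is thus optimal up to a constant factor under ETH. Part (b) explains why Corollary 1 relaxes the inputs: with exact input constraints, double integrators can conceal arbitrarily many oscillators.

## V. Examples

### A. Airship in a Periodic Wind

Consider the translation of an airship at fixed heading, with linear drag. Along each axis, the position $z$ and velocity $v$ satisfy

$$z^+=z+\Delta T\,v,\qquad v^+=av+(1-a)w+bu,\qquad0<a<1.$$

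The wind $w$ is a constant plus finitely many harmonics of one frequency, none of them a multiple of $2\pi$. The constant enters $d$, and the harmonics are generated by additional rotating states. A battery state decreases at each step in proportion to an input $s$, subject to $\|u\|_1\le s\le s_{\max}$.

The eigenvalues of $A$ on the unit circle are semisimple, and all are integer powers of one number $e^{\mathrm i\omega}$. Assumption 1 thus holds with $r=1$ and $\Lambda$ independent of $\bar N$. Theorem 2 gives a thrust schedule that respects the thrust limit exactly and lasts at least the optimal time, with the state constraints met up to $\varepsilon$. Its computation time is polynomial in $\log\bar N$ and $1/\varepsilon$.

### B. Station Keeping with Limited Fuel

Let $(A_c,B_c)$ be a controllable sampling of the Clohessy–Wiltshire equations, with a constant drag term. Model the fuel in the same way as the battery above. The matrix $A_c$ has a nontrivial Jordan block at $1$, so we use Corollary 1.

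Take a gain that stabilizes $(A_c,B_c)$ and neither reads the fuel state nor alters $s$. Then $r=0$ and $\Gamma<\infty$. The resulting controller lasts at least the optimal time. It exceeds the state and thrust limits by $O(\varepsilon)$. Its fuel use exceeds the supply by at most a fraction $\varepsilon$ of the tank plus $O(\log N)$, where the implied constants depend on the model and the gain.

## VI. Conclusions

For Lyapunov stable linear systems with polytopic constraints, the maximum time-before-exit can be attained, up to a tolerance on the state constraints, by solving LPs of size polylogarithmic in the horizon. For a given bound $\Lambda$ on the variation of the free response, the number of frequencies is the only source of exponential cost. Under ETH this cost is unavoidable. Feedback extends the construction to stabilizable systems when the inputs are also allowed a tolerance.

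These are worst-case complexity results. The constants in (4) have not been optimized, and with them (7) is smaller than the stagewise LP only at extremely long horizons. No numerical experiments were performed. Sharper kernels, and extensions to nonlinear dynamics and random disturbances, are left open.
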